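\documentclass[english]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{The least inconsistency at a given distance from a ranking\\
in ordinal pairwise comparisons with and without ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When all alternatives are compared in pairs, the share $\eta$ of inconsistent triads is a customary measure of the reliability of the judgments. The user of a ranking, however, is interested in another quantity: the normalized Kemeny--Snell distance $\delta$ between the judgments and the nearest weak order. Without ties this is Slater's index.

This article determines the least inconsistency that is possible at each distance. For an explicit piecewise algebraic function $h$, every complete set of comparisons, with or without ties, satisfies $\eta\ge h(\delta)$. As the number of alternatives grows, the bound is attained at every $\delta$, and all asymptotically extremal sets with $\delta>0$ are described. For comparisons without ties, the whole limiting region of pairs $(\delta,\eta)$ is found. It is also shown that, with ties allowed, consistency can be restored by revising at most a share $\sqrt{10\eta/9}$ of the judgments. The last bound is within $5.5\%$ of the best bound of this form.
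\end{abstract}
\maketitle

\section{Introduction}

In the ordinal pairwise comparisons (PC) method, an expert states for every two alternatives which one is better, or declares a tie. The answers seldom agree with any single ranking, and two classical ways of measuring the disagreement are in use. \emph{Kendall} and \emph{Babington Smith} \cite{KBS} count the triads whose three judgments contradict each other. \emph{Slater} \cite{Slater} counts the judgments that must be reversed to obtain a ranking. Both measures have versions with ties. The triad count was extended by \emph{Jensen} and \emph{Hicks} \cite{JH} and by \emph{Ku\l akowski} \cite{Kul}, who found its maximum and showed that asymptotically at most $13/16$ of the triads can be inconsistent. Slater's index extends to the distance of \emph{Kemeny} and \emph{Snell} \cite{KS} from the nearest weak order.

The two measures have different merits. The distance says directly how well a ranking can represent the data, but it is NP-hard to compute even without ties \cite{Alon}; see \cite{CH} for a survey. Inconsistent triads are easy to count or to sample, so their share serves as a substitute, recently also in the assessment of language models acting as judges \cite{PFFD}. This practice raises a question. What exactly does a given share of inconsistent triads guarantee about the best ranking?

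The closest earlier result is due to \emph{Fox} and \emph{Sudakov} \cite[Lemma 3.3]{FS}. They proved that a tournament with $n$ vertices and $t$ circular triads can be made transitive by at most $27\sqrt{nt}$ reversals, and that this order of magnitude is correct. Their result concerns comparisons without ties, and it identifies neither the exact relation between the two measures nor the extremal configurations.

The aim of this article is to find both, with ties allowed. We show that the least share of inconsistent triads at normalized distance $\delta$ is asymptotically $h(\delta)$, where $h$ consists of infinitely many algebraic arcs joined at $\delta=\frac12,\frac14,\frac16,\ldots$. The lower bound holds for every $n\ge3$. For $\delta>0$ the extremal sets are essentially unique. The expert orders several groups of alternatives without error, compares quasi-randomly inside the groups, and almost never declares a tie. The proof bounds the distance by the size of a circulation, and then uses the conservation of flow to reduce the problem to \emph{Razborov's} theorem on triangles in graphs \cite{Raz}.

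The model and the function $h$ are introduced in (Sec.~\ref{sec:model}), and circulations are studied in (Sec.~\ref{sec:circ}). The main theorem and the description of the extremal sets follow in (Sec.~\ref{sec:main}). For comparisons without ties, (Sec.~\ref{sec:without}) gives the whole limiting region of the two measures and the largest Slater index compatible with given scores, up to a term $O(n^{3/2}\sqrt{\log n})$. In (Sec.~\ref{sec:ham}) every revised judgment is counted at full cost. The article ends with a discussion (Sec.~\ref{sec:disc}), a summary (Sec.~\ref{sec:sum}) and an appendix.

\section{Model of inconsistency}\label{sec:model}

Let $V$ be a set of $n\ge3$ alternatives, every two of which have been compared.

\begin{definition}
A \emph{PC matrix} is a skew-symmetric matrix $M=[m_{uv}]_{u,v\in V}$ with entries in $\{-1,0,1\}$. We write $u\succ v$ if $m_{uv}=1$. A pair of distinct alternatives is a \emph{tie} if $m_{uv}=0$, and is \emph{strict} otherwise. A PC matrix without ties is a \emph{tournament}. A \emph{ranking} (weak order) is a PC matrix of the form $\sigma_{uv}=\sgn(\varphi_u-\varphi_v)$, where $\varphi\in\mathbb R^V$.
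\end{definition}

A \emph{triad} is a set $\{u,v,w\}$ of three alternatives. It is \emph{consistent} if $M$ restricted to it is a ranking. Up to permutation and a common change of sign, the triple $(m_{uv},m_{vw},m_{wu})$ has one of six forms:
\[
\begin{array}{llll}
\text{consistent:}& CT_0=(0,0,0),& CT_2=(1,-1,0),& CT_3=(1,1,-1),\\
\text{inconsistent:}& IT_1=(1,0,0),& IT_2=(1,1,0),& IT_3=(1,1,1).
\end{array}
\]
These are the types of \cite{Kul}, with $CT_{2a}$ and $CT_{2b}$ merged. In a $CT_3$ triad $u\succ v\succ w$, the pair $\{u,w\}$ is called \emph{long} and the other two are \emph{short}.

\begin{definition}
Let $t=t(M)$ be the number of inconsistent triads, and let
\[
D=D(M)=\min_{\sigma}\ \frac12\sum_{\{u,v\}}|m_{uv}-\sigma_{uv}|,
\]
where $\sigma$ runs over all rankings. Put $\eta=t/\binom n3$ and $\delta=D/\binom n2$.
\end{definition}

Here $\eta$ is the absolute inconsistency index of \cite{Kul}. In $D$, a reversal costs $1$ and a change between a tie and a preference costs $\frac12$. The ranking that ties everything shows that $\delta\le\frac12$. For a tournament, breaking the ties of $\sigma$ by a random linear order leaves the expected distance unchanged. The minimum is then attained by a linear order, so $D$ is Slater's index.

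Let us now define the function that links $\eta$ and $\delta$.

\begin{definition}\label{def:h}
For $0<s\le1$ put
\begin{equation}\label{eq:kxy}
k=\left\lfloor\frac1s\right\rfloor,\qquad
x=\frac1{k+1}\left(1+\sqrt{\frac{(k+1)s-1}{k}}\right),\qquad y=1-kx .
\end{equation}
Let $P(s)=kx^3+y^3$ and $P(0)=0$. For $0\le\delta\le\frac12$ let
\[
h(\delta)=\tfrac14P(2\delta).
\]
\end{definition}

The numbers (\ref{eq:kxy}) form the unique solution of $kx+y=1$, $kx^2+y^2=s$ with $k$ a positive integer and $0\le y<x$. For example, $h(\delta)=(6\delta-1)/8$ for $\frac14\le\delta\le\frac12$.

\begin{lemma}\label{lem:P}
\begin{enumerate}
\item $P$ is continuous and strictly increasing, and $s^2\le P(s)\le s^2+2s^3$. Moreover, $P(1/k)=1/k^2$ for every positive integer $k$.
\item If $z_1\ge z_2\ge\dots\ge0$, $\sum z_i\le1$ and $\sum z_i^2=s>0$, then $\sum z_i^3\ge P(s)$. Equality holds only for $z=(x,\dots,x,y,0,\dots)$, with $x$ repeated $k$ times.
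\end{enumerate}
\end{lemma}

The elementary proof is given in the Appendix. We also need two published results on undirected graphs.

\medskip\noindent\textbf{Triangle density theorem} \cite{Raz}. \emph{A graph with $n$ vertices and $(1-s)n^2/2$ edges has at least $(1-3s+2P(s))\,n^3/6$ triangles.}
\medskip

The bound is the triangle count of the complete multipartite graph with relative part sizes $x,\dots,x,y$. The theorem is stated asymptotically in \cite{Raz}. Applying it to the balanced blow-ups of a fixed graph gives the form above.

\medskip\noindent\textbf{Induced removal lemma} \cite{AFKS} (for the path on three vertices). \emph{A graph with $n$ vertices in which $o(n^3)$ triples span exactly two edges can be turned into a disjoint union of cliques by changing $o(n^2)$ pairs.}

\section{Properties of the maximal circulation}\label{sec:circ}

Contradictions in a set of comparisons run along cycles that follow strict preferences and cross ties in either direction. We pack such cycles into a single flow.

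\begin{definition}
A \emph{circulation} in $M$ is a skew-symmetric matrix $C=[c_{uv}]$ with entries in $\{-1,0,1\}$ and zero row sums, such that $c_{uv}\in\{0,m_{uv}\}$ for every strict pair. A strict pair with $c_{uv}\ne0$ is \emph{used}. Ties are never called used, even if they carry flow. The \emph{size} of $C$ is the number of used pairs,
\[
a=\sum_{\{u,v\}}m_{uv}c_{uv}.
\]
A circulation of the largest size is \emph{maximal}.
\end{definition}

The first lemma adapts to ties the duality between hierarchies and Eulerian subgraphs used by \emph{Gupte et al.} \cite{Gupte}.

\begin{lemma}\label{lem:dual}
If $C$ is a maximal circulation, then $2D\le a$.
\end{lemma}

\begin{proof}
Draw an arc $(u,v)$ with gain $m_{uv}$ whenever $c_{uv}$ can be raised by one, and $c_{vu}$ lowered by one, within the restrictions on single entries. A cycle of length two has gain zero. A longer simple cycle with positive gain could be added to $C$ and would increase its size. Hence no cycle has positive gain, and the largest gain $\varphi_u$ of a possibly empty walk starting at $u$ is a well defined integer. Every arc $(u,v)$ satisfies $\varphi_u-\varphi_v\ge m_{uv}$.

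Write $\Delta=\varphi_u-\varphi_v$. The row sums of $C$ vanish, so
\[
a=\sum_{\{u,v\}}c_{uv}\,(m_{uv}-\Delta).
\]
It suffices to show that each term is at least $|m_{uv}-\sgn\Delta|$. After exchanging $u$ and $v$ if necessary, there are four cases.
\begin{itemize}
\item $m_{uv}=1$, $c_{uv}=0$. The arc $(u,v)$ gives $\Delta\ge1$, and both quantities are zero.
\item $m_{uv}=1$, $c_{uv}=1$. The arc $(v,u)$ gives $\Delta\le1$, so $1-\Delta\ge1-\sgn\Delta$.
\item $m_{uv}=0$, $c_{uv}=0$. Both arcs exist, so $\Delta=0$, and both quantities are zero.
\item $m_{uv}=0$, $c_{uv}=1$. The arc $(v,u)$ gives $\Delta\le0$, so $-\Delta\ge|\sgn\Delta|$.\qed
\end{itemize}
\end{proof}

Next we show that a large circulation forces many inconsistent triads. Let $H$ be the undirected graph of used pairs, and let $N_j$ be the number of triads containing exactly $j$ edges of $H$. For the later study of extremal sets, call a triad \emph{defective} in either of two situations:
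\begin{enumerate}
\item it is of type $IT_3$ and has no used pair;
\item it has exactly one used pair $\{u,v\}$, and its third alternative $w$ does not satisfy $m_{uw}=m_{vw}\ne0$.
\end{enumerate}
Let $R$ be the number of defective triads.

\begin{lemma}\label{lem:triads}
For every circulation, $8t\ge2a+2(N_2+N_3)+R$.
\end{lemma}

\begin{proof}
Put $q_{uv}=m_{uv}$ on used pairs and $q_{uv}=2m_{uv}$ on all other pairs. For a triad $\tau=\{u,v,w\}$, number the ordered pairs $(u,v),(v,w),(w,u)$ by $1,2,3$, and define
\[
J(\tau)=\sum_{i\ne j}q_ic_j .
\]
This does not depend on how the alternatives are named. The two pairs meeting at $v$ contribute $-q_{vu}c_{vw}-q_{vw}c_{vu}$. Since the row sums of $C$ vanish,
\begin{equation}\label{eq:sumJ}
\sum_\tau J(\tau)
=\sum_v\left(\sum_u q_{vu}c_{vu}-\sum_uq_{vu}\sum_wc_{vw}\right)=2a .
\end{equation}

Let $L(\tau)=J(\tau)+2$ if $\tau$ has at least two used pairs, and $L(\tau)=J(\tau)$ otherwise. The table lists all cases. On a tie, $c_i$ may be any of $-1,0,1$.
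\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
type & used pairs & $J$ & $L$ at most\\
\hline\hline
$CT_0=(0,0,0)$ & none & $0$ & $0$\\
\hline
$CT_2=(1,-1,0)$ & none & $0$ & $0$\\
 & one & $-2\pm c_3$ & $-1$\\
 & two & $-2$ & $0$\\
\hline
$CT_3=(1,1,-1)$ & none, or one short & $0$ & $0$\\
 & only the long one & $-4$ & $-4$\\
 & two or three & $-2$ & $0$\\
\hline
$IT_1=(1,0,0)$ & none & $2(c_2+c_3)$ & $4$\\
 & one & $c_2+c_3$ & $2$\\
\hline
$IT_2=(1,1,0)$ & none & $4c_3$ & $4$\\
 & one & $2+3c_3$ & $5$\\
 & two & $2+2c_3$ & $6$\\
\hline
$IT_3=(1,1,1)$ & none & $0$ & $0$\\
 & one & $4$ & $4$\\
 & two or three & $6$ & $8$\\
\hline
\end{tabular}
\end{center}
Thus $L\le0$ on consistent triads and $L\le8$ on inconsistent ones. With exactly one used pair, equality occurs only when that pair is a short pair of a $CT_3$ triad, and such a triad is not defective. Hence every defective triad falls short of its bound by at least one. It follows that $\sum_\tau L(\tau)\le8t-R$. By (\ref{eq:sumJ}), the left side equals $2a+2(N_2+N_3)$.\qed
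\end{proof}

It remains to estimate $N_2+N_3$, which depends only on the undirected graph $H$.

\begin{lemma}\label{lem:master}
For every circulation, with $s=(2a+n)/n^2$,
\begin{equation}\label{eq:master}
24t+n\ \ge\ n^3P(s)+3N_2+3R .
\end{equation}
\end{lemma}

\begin{proof}
We have $N_0+N_1+N_2+N_3=\binom n3$ and $N_1+2N_2+3N_3=a(n-2)$. The complement of $H$ has $(1-s)n^2/2$ edges and $N_0$ triangles. By the triangle density theorem,
\[
N_2+2N_3=N_0+a(n-2)-\binom n3\ \ge\ \frac{n^3P(s)}3-2a-\frac n3 .
\]
Substitute this into $24t\ge6a+3(N_2+2N_3)+3N_2+3R$, which is Lemma~\ref{lem:triads} multiplied by three.\qed
\end{proof}

\section{The least inconsistent set of preferences with ties}\label{sec:main}

The examples that attain our bounds are random. A \emph{model} assigns to every pair probabilities $p_{uv}+p_{vu}=1$. It produces a tournament in which $u\succ v$ with probability $p_{uv}$, independently for different pairs. An \emph{upset} of a linear order is a pair on which the order and the tournament disagree. The following standard argument goes back to \emph{Erd\H os} and \emph{Moon} \cite{EM}.

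\begin{lemma}\label{lem:random}
For any sequence of models with $n\to\infty$, with probability tending to one, $t$ is within $o(n^3)$ of its expectation, and $D$ is within $o(n^2)$ of the least expected number of upsets of a fixed linear order.
\end{lemma}

\begin{proof}
Triads without a common pair are independent, so the variance of $t$ is $O(n^4)$. By Hoeffding's inequality, the number of upsets of a fixed order deviates from its mean by more than $n^{3/2}\sqrt{\ln n}$ with probability at most $2n^{-4n}$. There are only $n!$ orders.\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Every PC matrix with $n\ge3$ alternatives, with or without ties, satisfies
\begin{equation}\label{eq:finite}
24t+n\ \ge\ n^3P\!\left(\frac{4D+n}{n^2}\right)
\end{equation}
and
\begin{equation}\label{eq:main}
\eta\ \ge\ h(\delta).
\end{equation}
For every $\delta_0\in[0,\frac12]$ there are tournaments with $n\to\infty$, $\delta\to\delta_0$ and $\eta\to h(\delta_0)$.
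\end{theorem}

\begin{proof}
Inequality (\ref{eq:finite}) follows from Lemmas \ref{lem:dual} and \ref{lem:master}, because $P$ is increasing.

Put $r=2\delta$ and $s_0=(4D+n)/n^2=(r(n-1)+1)/n$. Then $s_0\ge r$. To deduce (\ref{eq:main}) from (\ref{eq:finite}), we need
\[
n^2P(s_0)-1\ \ge\ (n-1)(n-2)P(r).
\]
If $(3n-2)P(r)\ge1$, this follows from $P(s_0)\ge P(r)$. Otherwise $(n-2)r^2<1$, and Lemma~\ref{lem:P} gives
\[
n^2P(s_0)-1\ge n^2s_0^2-1=(n-1)\bigl((n-1)r^2+2r\bigr)
\ge(n-1)(n-2)(r^2+2r^3)\ge(n-1)(n-2)P(r).
\]

For $\delta_0=0$, linear orders attain the bound. For $\delta_0>0$, take $k,x,y$ from (\ref{eq:kxy}) with $s=2\delta_0$. Divide $\{1,\dots,n\}$ into $k$ consecutive blocks of size $\lfloor xn\rfloor$ and a last, possibly empty, block. In the \emph{block model}, earlier blocks beat later ones and each pair inside a block is decided by a fair coin. If the block sizes are $n_i$, the expectation of $t$ is $\frac14\sum\binom{n_i}3$. Every linear order has at least $\frac12\sum\binom{n_i}2$ expected upsets, and the natural order has exactly that many. By Lemma~\ref{lem:random}, there are outcomes with $\delta\to(kx^2+y^2)/2=\delta_0$ and $\eta\to(kx^3+y^3)/4=h(\delta_0)$.\qed
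\end{proof}

The remainder terms in (\ref{eq:master}) allow us to describe all extremal sets. Call a sequence of tournaments of growing size \emph{quasi-random} if $\delta\to\frac12$. This is one of the equivalent properties of \emph{Chung} and \emph{Graham} \cite{CG}. An \emph{ordered sum} of tournaments is obtained by listing them in some order and letting each beat all later ones completely. Both $D$ and $t$ are additive over an ordered sum.

\begin{theorem}\label{thm:structure}
Consider PC matrices, with ties allowed, such that $n\to\infty$ and $\delta\to\delta_0\in(0,\frac12]$. Take $k,x,y$ from (\ref{eq:kxy}) with $s=2\delta_0$. Then $\eta\to h(\delta_0)$ if and only if a change of $o(n^2)$ comparisons turns the matrices into ordered sums, in any order, of $k$ quasi-random tournaments of size $(x+o(1))n$ and, if $y>0$, one of size $(y+o(1))n$.
\end{theorem}

\begin{proof}
Changing one comparison changes $D$ by at most $1$ and $t$ by at most $n-2$. Every tournament has $t\le(n^3-n)/24$ \cite{KBS}, so by (\ref{eq:main}) a quasi-random one has $\eta\to\frac14$. Additivity now proves the ``if'' part.

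Conversely, let $\eta\to h(\delta_0)$, that is, $24t/n^3\to P(2\delta_0)$. Take maximal circulations. In (\ref{eq:master}) we have $s\ge2\delta$, and $P$ is continuous and strictly increasing. Therefore
\[
s\to2\delta_0,\qquad N_2=o(n^3),\qquad R=o(n^3).
\]
By the induced removal lemma, $H$ differs in $o(n^2)$ pairs from a disjoint union of cliques, of sizes $z_1n\ge z_2n\ge\cdots$. Counting edges gives $\sum z_i^2\to2\delta_0$. Lemma~\ref{lem:triads} gives $N_3\le4t$, so $\sum z_i^3\le P(2\delta_0)+o(1)$. Since $z_i\le1/i$, both sums pass to coordinatewise limits. By Lemma~\ref{lem:P}, the only possible limit is $(x,\dots,x,y,0,\dots)$. Its entries add up to one, so the cliques $V_1,V_2,\dots$ corresponding to its positive entries cover all but $o(n)$ alternatives. Almost all pairs inside these sets are used, and hence strict. Almost no pairs between them are used.

Fix $i\ne j$, and choose $u,u'\in V_i$ and $w,w'\in V_j$ independently and uniformly. With probability $1-o(1)$, the triads $\{u,u',w\}$ and $\{u',w,w'\}$ are not defective, and their only used pairs are $\{u,u'\}$ and $\{w,w'\}$. In that event
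\[
m_{uw}=m_{u'w}=m_{u'w'}\ne0 .
\]
The variables $m_{uw}$ and $m_{u'w'}$ are independent and identically distributed. Hence they take one nonzero value with probability $1-o(1)$, so one of $V_i,V_j$ beats the other on almost all pairs. The resulting tournament on the sets $V_i$ is transitive for large $n$, because a circular triple of sets would yield $\Omega(n^3)$ defective triads of the first kind.

Add the leftover alternatives to $V_1$. After $o(n^2)$ changes we obtain an ordered sum of tournaments $T_i$ on the sets $V_i$. It satisfies
\[
\sum_iD(T_i)=\frac{\delta_0n^2}2+o(n^2)=\sum_i\frac{|V_i|^2}4+o(n^2).
\]
Since $D(T_i)\le|V_i|^2/4$ for each $i$, every $T_i$ is quasi-random.\qed
\end{proof}

\section{The attainable inconsistency of preferences without ties}\label{sec:without}

For tournaments the opposite boundary can be found as well. This settles the limiting relation between the indices of Kendall and Babington Smith and of Slater. Define
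\[
g(\delta)=\begin{cases}3\delta-4\delta^{3/2}&\text{for }0\le\delta\le\frac14,\\[2pt]
\frac14&\text{for }\frac14\le\delta\le\frac12.\end{cases}
\]

\begin{theorem}\label{thm:region}
A point $(\delta_0,\eta_0)$ is the limit of $(\delta,\eta)$ along a sequence of tournaments with $n\to\infty$ if and only if
\[
0\le\delta_0\le\tfrac12\qquad\text{and}\qquad h(\delta_0)\le\eta_0\le g(\delta_0).
\]
\end{theorem}

\begin{proof}
The bounds $\eta_0\ge h(\delta_0)$ and $\eta_0\le\frac14$ are already known. Suppose that $\delta\le\frac14$. Let $d_v$ be the number of wins of $v$, let $r_v$ be the number of alternatives below $v$ in an optimal linear order, and put $f_v=d_v-r_v$. Then $\sum f_v=0$ and, as in \emph{Ryser's} bound on upsets \cite{Ryser}, $\sum|f_v|\le2D$. Put $b_v=\frac{n-1}2-r_v$ and $\mu=(\frac12-\sqrt\delta)n$. The formula $t=\binom n3-\sum\binom{d_v}2$ of \cite{KBS}, together with $\binom n3=\sum\binom{r_v}2$, gives
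\begin{equation}\label{eq:upper}
t=\sum_v\Bigl(b_vf_v-\frac{f_v^2}2\Bigr)
\le\mu\sum_v|f_v|+\frac12\sum_v(|b_v|-\mu)_+^2
\le\frac{g(\delta)}6\,n^3+O(n^2).
\end{equation}
This proves necessity.

Call a sequence of models on $\{1,\dots,n\}$ \emph{aligned at $\delta_0$} if the natural order has $(\delta_0+o(1))n^2/2$ expected upsets and no order improves on it by more than $o(n^2)$. By Lemma~\ref{lem:random}, such models yield $\delta\to\delta_0$. Expected upsets are linear in the probabilities. Hence a convex combination of aligned models is aligned at the corresponding combination of their values.

The block model (a linear order if $\delta_0=0$) is aligned at $\delta_0$ and yields $\eta\to h(\delta_0)$. We next find an aligned model that yields $\eta\to g(\delta_0)$.

For $\delta_0\le\frac14$, start from the natural order and reverse all pairs with $|u-v|>(1-\sqrt{\delta_0})n$. There are $\delta_0n^2/2+O(n)$ such pairs. With respect to the natural order, and with $\mu=(\frac12-\sqrt{\delta_0})n$, we have $f_v=\sgn(b_v)(|b_v|-\mu)_++O(1)$. The identity in (\ref{eq:upper}) holds for any order and gives $\eta\to g(\delta_0)$. Since $g$ is strictly increasing on $[0,\frac14]$, the upper bound just proved shows that no order is asymptotically better. So this deterministic model is aligned.

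At $\delta_0=\frac14$, each of its alternatives has $n/2+O(1)$ wins. Combining it with the fair-coin model gives models aligned at any $\delta_0\in[\frac14,\frac12]$. Their expected numbers of wins are still $n/2+O(1)$, so they yield $\eta\to\frac14$.

Finally, combine the lower and the upper model at the same $\delta_0$. The expectation of $\eta$ is continuous in the weight of the combination, so every intermediate $\eta_0$ is reached.\qed
\end{proof}

Without ties, $t$ depends only on the row sums of $M$. One may therefore ask how much the full vector of row sums says about Slater's index. The answer is expressed in terms of comparisons with ties.

\begin{theorem}\label{thm:scores}
Let $\mathbf w$ be the vector of row sums of a tournament. Let $\mathcal B(\mathbf w)$ be the largest number of ties in a PC matrix with row sums $\mathbf w$. The largest Slater index of a tournament with row sums $\mathbf w$ lies between
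\[
\tfrac12\mathcal B(\mathbf w)-O\bigl(n^{3/2}\sqrt{\log n}\bigr)\qquad\text{and}\qquad\tfrac12\mathcal B(\mathbf w),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
If $C$ is a maximal circulation in such a tournament $M$, then $M-C$ is a PC matrix with row sums $\mathbf w$ and $a$ ties. Lemma~\ref{lem:dual} gives the upper bound.

Now take a matrix attaining $\mathcal B(\mathbf w)$. All its row sums have the parity of $n-1$, so its graph of ties has even degrees. Remove edge-disjoint $4$-cycles from this graph until none is left. The remainder has even degrees and $O(n^{3/2})$ edges \cite{KST}. Give it an Eulerian orientation. Give each removed cycle one of its two cyclic orientations, independently and at random. The result is a tournament with row sums $\mathbf w$. For a fixed linear order, each $4$-cycle contributes between one and three upsets, and two on average. Hoeffding's inequality and a union bound over the $n!$ orders give the lower bound.\qed
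\end{proof}

\section{The number of revised judgments in paired comparisons with ties}\label{sec:ham}

If the expert is asked to correct the answers, every correction counts as one, whether or not it involves a tie. Call a pair \emph{wrong} in a ranking $\sigma$ if $\sigma_{uv}\ne m_{uv}$, and \emph{right} otherwise. Let $D_*$ be the least number of wrong pairs, and put $\delta_*=D_*/\binom n2$. For tournaments $D_*=D$. In general $D\le D_*\le2D$, so Theorem~\ref{thm:main} gives only $\delta_*\le2\sqrt\eta$.

A different argument removes almost all of this loss. It uses the splitting of alternatives around a pivot, known from \cite{ACN,FS,GMPU}, as a test that an optimal ranking must pass.

\begin{theorem}\label{thm:ham}
Let $M$ be a PC matrix with ties allowed, and let $\sigma$ be any ranking with $D_*$ wrong pairs. If $e_v$ is the number of wrong pairs containing $v$, then $\sum_ve_v^2\le\frac{20}3t$. Consequently,
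\[
\delta_*\le\sqrt{10/9}\,\sqrt\eta .
\]
The constant $\sqrt{10/9}<1.055$ cannot be replaced by a constant smaller than $1$.
\end{theorem}

\begin{proof}
Fix a pivot $v$. Let $A=\{u:u\succ v\}$ and $B=\{u:v\succ u\}$, and let $E$ consist of $v$ and the alternatives tied with it. Let $A'\subseteq A$ and $B'\subseteq B$ contain the alternatives whose pair with $v$ is wrong. The ranking $\sigma$ places $A\setminus A'$ strictly above $A'$, and $B'$ strictly above $B\setminus B'$.

Build a random ranking $\sigma^v$ by listing, from the top,
\[
A\setminus A',\qquad A',\qquad E,\qquad B',\qquad B\setminus B' .
\]
All of $E$ is tied, and the first and last sets are ordered by $\sigma$. The sets $A'$ and $B'$ are ordered by $\sigma$ with probability $\frac15$, and by uniformly random linear orders with probability $\frac45$. All pairs containing $v$ are right in $\sigma^v$.

For a pair $p$ not containing $v$, let $\gamma(v,p)$ be the probability that $p$ is wrong in $\sigma^v$, minus the indicator that it is wrong in $\sigma$. There are two situations.
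\begin{itemize}
\item The pair $p$ lies neither inside $A$ nor inside $B$. We say that $v$ \emph{decides} $p$. Exactly one outcome on $p$ makes the triad $p\cup\{v\}$ consistent, and $\sigma^v$ chooses it. So $p$ is wrong in $\sigma^v$ if and only if this triad is inconsistent.
\item The pair $p$ lies inside $A$ or inside $B$. The triad is then consistent, and $\gamma=0$ unless both of its pairs at $v$ are wrong. In that case $\gamma$ equals $\frac25$ for a right strict pair, $-\frac25$ for a wrong strict pair, $\frac45$ for a right tie and $0$ for a wrong tie.
\end{itemize}
Put $\Gamma(\tau)=\sum_{v\in\tau}\gamma(v,\tau\setminus\{v\})$. No $\sigma^v$ is better than $\sigma$, so $\sum_p\gamma(v,p)\ge e_v$. Hence $\sum_\tau\Gamma(\tau)\ge\sum_ve_v$.

We claim that a triad with $j$ pairs wrong in $\sigma$ satisfies
\begin{equation}\label{eq:local}
\binom j2+\frac53\,\Gamma(\tau)\le
\begin{cases}10/3&\text{if $\tau$ is inconsistent,}\\0&\text{if $\tau$ is consistent.}\end{cases}
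\end{equation}

\emph{Inconsistent triads.} All three pairs are decided, so $\Gamma=3-j$. Also $j\ge1$, as $\sigma$ is a ranking. For $j=1,2,3$ the left side is $\frac{10}3,\frac83,3$.

\emph{Type $CT_0$.} All three pairs are decided, so $\Gamma=-j$, while $\binom j2\le j$.

\emph{Type $CT_2$.} Exactly the two strict pairs are decided. If both are right, then $j\le1$ and $\Gamma=0$. If one is wrong, then $j\le2$ and $\Gamma=-1$. If both are wrong, then $(j,\Gamma)$ is $(2,-\frac65)$ or $(3,-2)$.

\emph{Type $CT_3$.} Only the long pair is decided. If it is right, then so is at least one short pair, because $\sigma$ is a ranking. Then $j\le1$ and $\Gamma=0$. If it is wrong, then $(j,\Gamma)$ is one of $(1,-1)$, $(2,-\frac35)$, $(3,-\frac95)$.

This proves (\ref{eq:local}). Any two pairs of a triad share one alternative, so summation over all triads gives
\[
\sum_v\binom{e_v}2+\frac53\sum_ve_v\le\frac{10}3\,t .
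\]
Thus $\sum e_v^2\le\frac{20}3t$. Since $\sum e_v=2D_*$, the Cauchy--Schwarz inequality yields $D_*^2\le\frac53nt$, and so $\delta_*^2\le\frac{10}9\eta$. Finally, the tournaments of Theorem~\ref{thm:main} with $\delta_0=1/(2k)$ have $\delta_*/\sqrt\eta\to1$.\qed
\end{proof}

\section{Discussion and remarks}\label{sec:disc}

The guarantee of Theorem~\ref{thm:main} is constructive. A maximal circulation is found by at most $\binom n2$ augmentations along cycles of positive gain. The numbers $\varphi_u$ in Lemma~\ref{lem:dual} then define a ranking at distance at most $a/2$. Hence (\ref{eq:finite}) and (\ref{eq:main}) hold even for the distance of this ranking, which is computed in polynomial time.

Since $P(s)\ge s^2$, inequality (\ref{eq:finite}) implies $D\le\sqrt{3nt/2}$. So the best constant in the estimate of Fox and Sudakov is $\sqrt{3/2}$, and it is the same when ties are allowed and the Kemeny--Snell distance is used. For $\delta>0$ this simpler bound is asymptotically exact only at $\delta=1/(2k)$. At $\delta=\frac13$, for example, it gives $\eta\ge\frac19$, whereas the true minimum is $\frac18$.

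The table in Lemma~\ref{lem:triads} proves slightly more than was stated. If $t_i$ counts the triads of type $IT_i$, then Theorem~\ref{thm:main} remains true with $t$ replaced by $\frac12t_1+\frac34t_2+t_3$. A decision maker may therefore treat contradictions involving ties as less serious without weakening the guarantee.

The block model is not new. It is the construction that \emph{Linial} and \emph{Morgenstern} \cite{LM} proposed for a different problem, the least number of $4$-cycles for a given number of circular triads; see also \cite{CGKN}.

Two questions are not answered here. One is the upper boundary of the region of $(\delta,\eta)$ when ties are allowed, whose highest value is the $13/16$ of \cite{Kul}. The other is the exact constant in Theorem~\ref{thm:ham}, which has only been located between $1$ and $\sqrt{10/9}$.

\section{Summary}\label{sec:sum}

For complete ordinal comparisons, with or without ties, the least share of inconsistent triads at normalized Kemeny--Snell distance $\delta$ from a ranking is asymptotically $h(\delta)$. For $\delta>0$ it is attained, up to $o(n^2)$ comparisons, only by ordered sums of quasi-random tournaments of prescribed sizes. Without ties, the limiting values of the triad share and Slater's index fill exactly the region between $h$ and $g$. With ties, revising a share $1.055\sqrt\eta$ of the judgments always suffices to restore consistency.

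\renewcommand{\refname}{Literature}
\appendix
\section{Proof of Lemma \ref{lem:P}}

\noindent\textsc{Proof. Claim 1.}
Fix $k$ and let $x$ run over $(\frac1{k+1},\frac1k]$, with $y=1-kx$. The derivatives of $s=kx^2+y^2$ and $P=kx^3+y^3$ with respect to $x$ are $2k(x-y)>0$ and $3k(x^2-y^2)>0$. The point $(s,P)$ moves from $(\frac1{k+1},\frac1{(k+1)^2})$ to $(\frac1k,\frac1{k^2})$. This proves continuity and strict monotonicity. It also proves the uniqueness asserted after Definition~\ref{def:h}. Finally,
\[
P(s)-s^2=(kx+y)(kx^3+y^3)-(kx^2+y^2)^2=kxy(x-y)^2 .
\]
This is nonnegative and at most $y(x-y)^2\le\frac4{27}x^3$. Since $x\le1/k<2s$, it is at most $2s^3$.

\medskip\noindent\textsc{Proof. Claim 2.}
Admissible sequences satisfy $z_i\le1/i$. Hence they form a compact set under coordinatewise convergence, $\sum z_i^3$ is continuous on it, and a minimizer $z$ exists. In the modifications below, the entries are sorted again when necessary.

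Suppose that $\sum z_i<1$. Replace $z_1$ by the two entries $\sqrt{z_1^2-\varepsilon^2}$ and $\varepsilon$. For small $\varepsilon>0$ the sequence remains admissible, and the sum of cubes changes by $-\frac32z_1\varepsilon^2+O(\varepsilon^3)<0$. Therefore $\sum z_i=1$.

Suppose that $z$ has entries $\alpha>\beta\ge\gamma>0$. For small $\varepsilon>0$, the polynomial
\[
(X-\alpha)(X-\beta)(X-\gamma)+\varepsilon
\]
has signs $-,+,-,+$ at $0,\beta,\frac{\alpha+\beta}2,\alpha$, so it has three positive roots. They have the same sum and the same sum of squares as $\alpha,\beta,\gamma$, and their product is smaller by $\varepsilon$. By Newton's identity their sum of cubes is smaller by $3\varepsilon$, which is impossible.

Thus among any three positive entries the two largest are equal. As the sum is finite, there are finitely many positive entries, and all except possibly the last are equal. So $z=(x,\dots,x,y,0,\dots)$ with $0\le y<x$. The conditions $\sum z_i=1$ and $\sum z_i^2=s$ force the values (\ref{eq:kxy}).\qed

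\end{document}
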